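# Minimal Number of Neurons for the Law of Memory Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

The associative search model predicts that on average $R=\sqrt{3\pi L/2}$ of $L$ items in memory are recalled. The prediction treats overlaps between neuronal representations as independent. We determine how far it extends to true overlaps in a network of $N$ neurons. Let items be random ensembles of exactly $fN$ neurons, with ties broken at random, $N$ proportional to $\ln L$, and more possible ensembles than items. For small fixed $f$, the law holds above the threshold $N\approx 3\ln L/\big(2e f^{4/3}\ln(1/f)\big)$ and fails by a power of $L$ below it, with a relative error in the threshold that vanishes as $f\to0$. For every bounded code in which all patterns have the same continuous distribution of overlaps, recall is at most a constant times the kissing number in dimension $N$, however long the list. Such codes need at least $1.79\ln L$ neurons to obey the law. Random unit vectors attain this order, with a sharp threshold at $N\approx12.36\ln L$.

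Keywords: Free recall, Sparse coding, Deterministic walk, Kissing number, Phase transition

---

A quantitative law of cognition is most informative when we also know which neural substrates can support it. For free recall, Naim, Katkov, Romani and Tsodyks (2019) derived, and tested experimentally, a parameter-free relation between the number $L$ of items in memory and the mean number $R$ recalled:

$$R=(1+o(1))\sqrt{3\pi L/2}.\tag{1}$$

Their model has two ingredients:

- Each item is a random activity pattern of $N$ neurons, and the similarity of two items is the overlap (scalar product) of their patterns.
- Recall moves from the current item to the most similar other item, except that it may not go straight back.

Recall ends when this walk enters a cycle. Eq. (1) is obtained by replacing the overlaps with a symmetric matrix of independent entries, a step motivated by the small fraction $f$ of active neurons. Here we keep the true overlaps and ask how small the network can be.

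A heuristic suggests what to expect. Three items that are close to one another and far from the rest capture the walk. With independent similarities, an item belongs to such a triangle with probability of order $1/L$. In a finite network, two patterns that resemble a third tend to resemble each other, and the probability rises to some power $L^{-\gamma}$. The walk should then survive for $\sqrt L$ steps only if $\gamma\ge 1/2$. The theorems below make this precise, and are proved in the Supplemental Material.

We begin with sparse binary ensembles. When neurons are activated independently, fluctuations in ensemble size make the recall exponent depend on $f$ even in very large networks (Romani et al., 2013). We remove this effect by giving every ensemble the same size.

Let $H(f)$ be the binary entropy in nats. For $f\le q\le1$, let $J(q)$ be the mutual information of two Bernoulli($f$) bits that are both $1$ with probability $fq$. It increases from $0$ to $H(f)$. For $\ell=3,4$ define

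$$J_\ell(q)=\min_\pi D\big(\pi\,\|\,\mathrm{Bernoulli}(f)^{\otimes\ell}\big).$$

Here $D$ is relative entropy, and $\pi$ ranges over laws of $\ell$ Bernoulli($f$) bits on a cycle in which any two consecutive bits are both $1$ with probability at least $fq$.

**Theorem 1 (sparse ensembles).** *Fix $0<f\le1/2$. Let the items be independent uniform sets of $\lfloor fN\rfloor$ neurons, with ties broken by independent uniform numbers attached to unordered pairs of items. Let $L\to\infty$ and $N/\ln L\to\alpha$, where $1/H(f)<\alpha<\infty$. Define $q$ by $\alpha J(q)=1$ and put*

$$\gamma=\min\{\alpha J_3(q)-2,\ \alpha J_4(q)-3\}.$$

*(a) $R\le L^{\gamma+o(1)}$.*

*(b) Suppose $\alpha>3/H(f)$. If $\gamma\le1/2$ then $R=L^{\gamma+o(1)}$. If $\gamma>1/2$ then Eq. (1) holds.*

*(c) Put*

$$\alpha_0(f)=\frac{3}{2e\,f^{4/3}\ln(1/f)}.\tag{2}$$

*For every $\varepsilon\in(0,1)$ and all sufficiently small $f$, Eq. (1) holds when $\alpha\ge(1+\varepsilon)\alpha_0$, while $\gamma<1/2$ when $\alpha\le(1-\varepsilon)\alpha_0$.*

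About $\ln L/H(f)$ neurons are enough to provide $L$ different ensembles. The law therefore costs a further factor of about $0.55f^{-1/3}$. The obstacle is that two neighbors of a very sparse pattern often overlap it in nearly the same neurons.

Could a better code manage with far fewer neurons? By a *code* we mean a probability law $\mu$ on $\mathbb R^N$ from which the patterns are drawn independently. Its neurons may be graded and arbitrarily correlated. Call the code *balanced* if its support is compact and the overlap of $x$ with a random pattern has the same continuous distribution for every $x$ in the support. Let $\kappa_N$ be the kissing number, the largest number of unit vectors in $\mathbb R^N$ with pairwise angles of at least $60^\circ$.

**Theorem 2 (all balanced codes).** *There is an absolute constant $C$ such that $R\le C\kappa_N$ for every balanced code on $\mathbb R^N$ and every $L\ge3$.*

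Since $\kappa_N\le2^{0.402N}$ for large $N$ (Kabatiansky and Levenshtein, 1978), balanced codes can satisfy Eq. (1) only if $N\ge1.79\ln L$ for large $L$. Some hypothesis on the code is needed: we give an unbalanced code on two neurons that recalls half the list. The logarithmic order is attained.

**Theorem 3 (graded patterns).** *Let the patterns be uniform unit vectors in $\mathbb R^N$, with $L\to\infty$ and $N/\ln L\to\alpha\in(0,\infty]$. Let $\rho_*$ be the positive root of $\rho^4+4\rho^3+5\rho^2=1$, and put $\alpha_*=-2/\ln(1-\rho_*^2)\approx12.36$. If $\alpha>\alpha_*$, Eq. (1) holds. Otherwise*

$$R=L^{\gamma+o(1)},\qquad \gamma=\frac{\ln\big(1-\rho^2/(1+\rho)^2\big)}{\ln(1-\rho^2)},\qquad \rho=\sqrt{1-e^{-2/\alpha}},\tag{3}$$

*and $\gamma<1/2$ for $\alpha<\alpha_*$.*

## Discussion

The law of recall, including its constant, holds for similarity matrices whose rank is only logarithmic in their size, and among balanced codes this order cannot be lowered. Sparseness does not by itself justify the independence assumption. By Eq. (2), very sparse codes need more neurons to obey the law, even relative to the number they need to tell the items apart.

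The recall rule is known in statistical physics as the tourist walk with memory two (Lima et al., 2001). For independent distances, Terçariol and Martinez (2008) derived the trapping rate $1/(3L)$ per visited item and the resulting Rayleigh distribution. They named finite dimensionality as a direction for further study. Katkov and Tsodyks (2022) examined the distribution of recall, also with independent similarities. The constant in Eq. (1) and the mechanism behind it are due to Terçariol and Martinez and to Naim et al. Our contribution is the proof for correlated overlaps, the thresholds and exponents, and the bound for all balanced codes.

Several ingredients have precedents. Tversky and Hutchinson (1986) used geometric limits on nearest-neighbor relations to test spatial models of similarity. Excess triangles are a standard signature of geometry in random graphs (Bubeck et al., 2016). Basdevant et al. (2026) proved trapping for a randomized nearest-neighbor walk on a Poisson process. Bencs et al. (2026) and Dozier (2026) bounded the self-intersection time of non-backtracking random walks, which, unlike recall, use fresh randomness at each step. Our insertion argument is in the spirit of the switching method for random graphs.

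The best constant for balanced codes lies between $1.79$ and $\alpha_*$, and we have not determined it. Theorems 1 and 3 are asymptotic and give no error estimates at experimental list lengths.

# Supplemental Material

## Methods

### Recall model

The patterns $\xi_1,\dots,\xi_L$ are independent with law $\mu$. By exchangeability we may start at item 1. Let $r$ be the number of distinct items visited, and $R=R_L=\mathbb E r$. We use three facts that follow directly from the rule:

- An item can be left only towards one of its two most similar items.
- Once a transition is repeated, no new item is recalled.
- Deleting an item does not change the trajectory before the first visit to that item.

We write $a\lesssim b$ for $a\le L^{o(1)}b$.

### Trapping by short cycles

Fix a level $s$, and call two patterns *close* if their overlap is at least $s$.

**Lemma.** *Let $\ell\in\{3,4\}$. Suppose that each pattern in the support is close to a random pattern with probability at most $\epsilon=1/(24L)$. Let $(Y_1,\dots,Y_\ell)$ be a random tuple whose cyclically consecutive members are close. Suppose that $Y_1$ has law $\mu$, each $Y_i$ has law at most $2\mu$, and the joint law is at most $\Lambda\mu^{\otimes\ell}$. Then $R_L\le3+C'\Lambda/L^{\ell-1}$, with $C'$ absolute. Ties may be broken as in Theorem 1.*

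*Proof.* Take a list $\mathcal L$ of $n$ items, $3\le n<L$, independent of the tuple. Let $A$ be the event that $Y_1$ is recalled when it alone is appended to $\mathcal L$. By exchangeability, $\Pr(A)=(R_{n+1}-1)/n$. We cover $A$ by three cases.

First, an item recalled in $\mathcal L$ may be close to a member of the tuple. This has probability at most $2\ell\epsilon R_n$.

Second, $A$ may occur while an item $j$ that is not recalled in $\mathcal L$ is close to a member of the tuple. Then $Y_1$ is also recalled in the list $\mathcal L-j+Y_1$. That event has probability $(R_n-1)/(n-1)$, and $\xi_j$ is independent of this list and the tuple. Summing over the $n-1$ choices of $j$ gives at most $\ell\epsilon R_n$.

Third, $A$ may occur with no item of $\mathcal L$ close to the tuple. Append the whole tuple. The walk reaches it, since otherwise deleting $Y_2,\dots,Y_\ell$ would contradict $A$. The walk never leaves it, since each member has its two most similar items inside the tuple. So the tuple is the connected component of the closeness graph that contains the final cycle. At most one set of items has this property. If the appended patterns were independent with law $\mu$, its probability would thus be at most $1/\binom{n+\ell-1}{\ell}\le24/n^\ell$. The actual probability is at most $\Lambda$ times as large.

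Adding the three cases and using $3\ell n\epsilon\le1/2$ gives

$$R_{n+1}\le1+\tfrac12R_n+24\Lambda/n^{\ell-1}.$$

Iterating from $R_3=3$, with $L/n\le1+(L-n)$, proves the claim with $C'=24\sum_{j\ge1}2^{1-j}(1+j)^3$. ∎

**Proof of Theorem 2.** In a balanced code, the maximum of $x\cdot y$ over $y$ in the support does not depend on $x$. Comparing $x$ with a pattern of maximal norm shows that all patterns have the same norm. Choose $s$ so that the probability of being close is exactly $\epsilon$. Closeness then means Euclidean distance at most some $d$.

Two points within distance $d$ of $x$, and more than $d$ apart, subtend an angle above $60^\circ$ at $x$. Hence at most $\kappa=\kappa_N$ patterns close to $x$ can be pairwise not close.

Draw $Y_1=x$ from $\mu$. Then draw $2\kappa$ independent patterns from $\mu_x$, the law $\mu$ conditioned on closeness to $x$. A maximal matching of close pairs covers at least $\kappa$ of them. Let $Y_2$ be a uniformly chosen matched pattern and $Y_3$ its partner.

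Given $x$, each of $Y_2,Y_3$ has law at most $(2\kappa/\kappa)\mu_x=2\mu_x$, and the pair has law at most $((2\kappa)^2/\kappa)\mu_x^{\otimes2}$. Balance and the symmetry of closeness give $\int\mu_x\,\mu(dx)=\mu$. The Lemma applies with $\ell=3$ and $\Lambda=4\kappa/\epsilon^2$, and gives $R\le C\kappa$. ∎

For the unbalanced example, place the patterns on the unit circle at angles $e^{-L^3u}$, with $u$ uniform on $[0,1]$. With probability $1-O(1/L)$, any two angles differ by a factor above $e$. The walk then descends through all items with angle smaller than its starting angle, so $R\ge(1-o(1))L/2$.

### Solution of the recall model

Consider a sequence of codes with continuous overlap distributions. Assume that each is *homogeneous*: a group of orthogonal maps preserves $\mu$ and acts transitively on its support. Put $\nu=L\mu$ and define the *length*

$$t(x,y)=\nu\{z:x\cdot z\ge x\cdot y\}.$$

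It is symmetric, and $\nu\{y:t(x,y)\le a\}=a$ for $0\le a\le L$. The walk takes the shortest allowed transition.

Let $m=\lceil\ln^2L\rceil$. Call $x,y$ *adjacent* if $t(x,y)\le m$. Let $B(x)$ be the ball of patterns adjacent to $x$, and put $W(x,y)=\nu(B(x)\cap B(y))$. We compare recall with the reversible Markov chain whose transition density with respect to $\nu$ is

$$P(x,y)=\frac{e^{-t(x,y)}}{1-e^{-m}}\,\mathbf 1[t(x,y)\le m].$$

**Proposition.** *Suppose that there are constants $\lambda<1$ and $\gamma,c>0$ such that, for large $L$:*

*(A) $P$ has norm at most $\lambda$ on the mean-zero functions in $L^2(\nu)$;*

*(B) for $\ell=3,4$, the probability that $\ell$ independent patterns are cyclically adjacent is $\lesssim L^{-(\ell-1)-\gamma}$;*

*(C) $\Pr(W(\xi_1,\xi_2)>L^{-c})\le L^{-3}$.*

*Then $R\ge L^{\min(\gamma,1/2)-o(1)}$. If $\gamma>1/2$, then $\Pr(r\ge u\sqrt L)\to e^{-u^2/6}$ for each $u\ge0$, and Eq. (1) holds.*

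*Proof.* If $\gamma>1/2$, put $K=\lfloor\sqrt L\ln L\rfloor$. Otherwise put $K=\lfloor L^\beta\rfloor$ for an arbitrary fixed $\beta\in(0,\gamma)$. Let $\eta=L^{-\delta}$, where $0<\delta<\min(c/2,1/20)$ is so small that $KL^{-\gamma}\le\eta^5$.

**Step 1: the Markov chain.** Writing $P^j(x,y)=\langle P(x,\cdot),P^{j-2}P(y,\cdot)\rangle$ and using (A) gives $|P^j(x,y)-1/L|\le2\lambda^{j-2}$. Thus, uniformly,

$$P^j(x,y)=(1+o(1))/L\qquad(j\ge m).\tag{S1}$$

For $j\ge4$, Cauchy–Schwarz, homogeneity and (B) give $P^j(x,y)\le P^4(x,x)\lesssim L^{-\gamma}$. Using (B) directly for $j=2,3$, we get

$$P^j(x,B(x))\lesssim L^{-\gamma}\qquad(j\ge2).\tag{S2}$$

If $\nu(U)\le Km$, then $P^2(x,U)\le(P^4(x,x)\nu(U))^{1/2}\le\eta^2$ for every $x$. It follows that $\|P\mathbf 1_U\|^2\le\eta^2\nu(U)$, and so

$$P^j(x,U)\le\eta^2\quad(j\ge2),\qquad\langle\mathbf 1_U,P^j\mathbf 1_U\rangle\le\eta\,\nu(U)\quad(j\ge1).\tag{S3}$$

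**Step 2: regular lists.** Call the list *regular* if every item $i$ is adjacent to between $2$ and $2m$ others, and any $K$ of the numbers $W(\xi_i,\xi_j)$, $j\ne i$, sum to at most $\eta$. We claim that this has probability $1-O(1/L)$.

The first condition follows from Chernoff's bound. For the second, by (C) no term exceeds $\eta^2$, except with probability $1/L$. Terms below $\eta^2/K$ contribute at most $\eta^2$. Given $\xi_i$, the sum $\Sigma$ of the terms in $(\eta^2/K,\eta^2]$ has independent summands. Its mean is at most

$$\frac K{\eta^2}\int W(\xi_i,y)^2\,\nu(dy)\lesssim\eta^3,$$

because the integral counts 4-cycles. Hence $\mathbb Ee^{\Sigma/\eta^2}\le e^2$ and $\Pr(\Sigma>\eta/2)\le e^{2-1/(2\eta)}$. A union bound over $i$ proves the claim.

**Step 3: revealing the trajectory.** A *history* records the transitions made so far and the patterns visited. Let $x_1,x_2,\dots$ be the distinct items in order of recall. *Stage $k$* is the history at the first arrival at $x_k$.

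A transition $x\to y$ shows that $\{z:t(x,z)<t(x,y)\}$ contains no unrecalled item. Let $E$ be the union of these sets. Given the visited patterns, a consistent history occurs exactly when all other items avoid $E$. So, conditionally on the history, the unrecalled patterns are independent with law $\mu(\cdot\mid E^c)$.

Call a history with $k\le K$ distinct items *regular* if all its transitions have length at most $m$, and $\sum_{j\le k,\,j\ne i}W(x_i,x_j)\le\eta$ for each $i\le k$. In a regular list, every history with at most $K$ distinct items is regular. Call $x_k$ a *contact* if it is adjacent to at least two earlier items. Regular histories have $\nu(E)\le Km$, which gives two estimates.

(i) From a regular history, the next transition has length at most $m$ and discovers a contact with probability at most $2\eta$. Indeed, this requires an unrecalled item in a set of $\nu$-measure at most $\eta$.

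(ii) At a regular stage $k$ where $x_k$ is not a contact, no recalled item in $B(x_k)$ is an allowed target, and $\nu(E\cap B(x_k))\le\eta$. The density of the next item at $y\in B(x_k)\setminus E$ is therefore

$$\frac{L-k}{L-\nu(E)}\left(1-\frac{t(x_k,y)+O(\eta)}{L-\nu(E)}\right)^{L-k-1}=(1+O(\eta))P(x_k,y).$$

Consequently, $O(m)$ successive steps of this kind have joint density at most $1+o(1)$ times that of the Markov chain.

Call a contact $x_n$ *isolated* if no $x_j$ with $n-m\le j<n$ is a contact. To bound the probability of an isolated contact at a regular stage $n$, condition on stage $k=\max(1,n-m)$ and use (ii). Adjacency to one of $x_k,\dots,x_{n-2}$ has probability $\lesssim L^{-\gamma}$ by (S2). Adjacency to an older item has probability $\lesssim K/L$ by (S1). Hence

$$\mathbb E\,\#\{\text{isolated contacts at regular stages}\}\lesssim KL^{-\gamma}+K^2/L.\tag{S4}$$

In a regular list the last item recalled is a contact, and the first contact is always isolated. If $\gamma\le1/2$, the bound (S4) tends to zero, so $r\ge K$ with probability $1-o(1)$. Since $\beta<\gamma$ was arbitrary, this case is complete. From now on $\gamma>1/2$.

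**Step 4: the trajectory is mostly a simple path.** Put $t_i=t(x_i,x_{i+1})$. At a regular stage $k$, call an index $1<i<k$ *plain* if the other recalled items adjacent to $x_i$ are exactly $x_{i-1}$ and $x_{i+1}$. The first passage through such an item was $x_{i-1}\to x_i\to x_{i+1}$. Call $i$ *ordinary* if $i-m,\dots,i$ are plain and $x_i$ has been visited only once.

Say that a *corridor* ends at $i$ if stage $i$ is regular and each $j\in[i-m,i-1]$ is plain at that stage, with $x_{j\pm1}$ the two nearest items to $x_j$ in the whole list. A corridor requires the shells $\{y:t_j<t(x_j,y)<t_{j-1}\}$ to contain no unrecalled item. At stage $i$ each of these $x_j$ has been left only once. The union of the shells therefore has measure at least $\sum_j(t_{j-1}-t_j)^+-m\eta$ outside $E$, and the conditional probability of a corridor is at most $2\exp(-\frac12\sum_j(t_{j-1}-t_j)^+)$.

For independent standard exponentials, $\mathbb Ee^{-(T-T')^+/2}=5/6$. Applying (ii) and keeping disjoint pairs of consecutive lengths, we find that a corridor exists with probability at most $4K(5/6)^{\lfloor m/2\rfloor}=O(1/L)$.

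A regular list without corridors has the following property.

(iii) Suppose that $i-m,\dots,i$ are plain at some stage, and that the walk at any time makes the transition $x_i\to x_{i-1}$. Then it continues backwards, and within $m$ more transitions it leaves some $x_j$, $i-m\le j<i$, for an adjacent item other than $x_{j\pm1}$.

Otherwise each of these $x_j$ would be left towards both $x_{j+1}$ and $x_{j-1}$, which makes a corridor.

In such a list, plainness of $i-m,\dots,i$ at stage $k$ already implies that $i$ is ordinary. A second visit to $x_i$ before that stage would either repeat $x_i\to x_{i+1}$ and end recall, or destroy plainness by (iii).

No transition is repeated before stage $k\le K$, so there are at most $2K$ transitions. By (i) and Chernoff's bound, they produce at most $8\eta K$ contacts, except with probability $O(1/L)$. If neither $x_{j-1}$ nor $x_j$ is a contact, the only earlier item adjacent to $x_j$ is $x_{j-1}$. Since degrees are at most $2m$, all but $O(m\eta K)$ indices are plain, and all but $O(m^2\eta K)$ are ordinary.

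Define

$$Q_k=\sum_{i\text{ ordinary at stage }k}e^{-t_i}\,\mathbf 1[t_i<t_{i-1}].$$

By (ii), the $t_i$ can be coupled with independent standard exponentials $T_i$ so that, at each regular stage without a contact, a mismatch has conditional probability $O(\eta)$. Except with probability $O(1/L)$, there are $O(\eta K)$ mismatches. Also

$$\mathbb E\big[e^{-T_i}\mathbf 1[T_i<T_{i-1}]\big]=\int_0^\infty e^{-3t}\,dt=\tfrac13.$$

Hoeffding's inequality, applied separately to even and odd $i$, now gives $Q_k=k/3+O(m^2\eta K)$ at all stages $k\le K$, except with probability $O(1/L)$.

Put $w=\sqrt\eta\,K$. Call stage $k$ *good* if it is regular, has at most $w$ non-ordinary indices, and satisfies $|Q_k-k/3|\le w$. Let $G$ be the event that the list is regular, has no corridor, and has only good stages up to $\min(r,K)$. We have shown that $\Pr(G)=1-O(1/L)$.

**Step 5: upper bound on the stopping probability.** Call an isolated contact $x_n$ *simple* if the earlier items adjacent to it are exactly $x_{n-1}$ and one item $x_i$ with $i$ ordinary at stage $n-m$. At a good stage, the patterns lying in two balls $B(x_i)$, or in the ball of a non-ordinary index, have measure at most $K\eta+mw$. The argument for (S4) bounds the probability that $G$ holds and some isolated contact up to stage $K$ is not simple. The bound is $\lesssim KL^{-\gamma}+Kw/L$, which tends to zero polynomially fast.

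The nearest item to $x_i$ is the nearer of $x_{i\pm1}$. On $G$, a simple contact therefore has three possible continuations:

1. The walk goes directly to a new item.
2. It goes to $x_i$, and $t_{i-1}<t_i$. It then goes to $x_{i-1}$ and exits as in (iii). The exit leads to a new item, since none of $x_{n-m+1},\dots,x_n$ is adjacent to any of $x_{i-m},\dots,x_{i-1}$.
3. It goes to $x_i$, and $t_i<t_{i-1}$. It then repeats $x_i\to x_{i+1}$, so $r=n$.

Thus, if all isolated contacts are simple, the first non-isolated contact must occur within $2m+1$ transitions of an isolated one. By (i) and (S4), this has probability $\lesssim\eta$. Outside an event of probability $o(1)$, recall can therefore end at a stage $n\le K$ only through continuation 3. In particular, $\Pr(r\le m)=o(1)$.

Condition on a good stage $k=n-m$. By (ii) and (S1), an isolated contact at a regular stage $n$ has density at most $(1+o(1))/L$. Its position $y$ satisfies $t(x_i,y)>t_i$. As in (ii), the next transition goes to $x_i$ with probability at most $(1+o(1))e^{-t(x_i,y)}$. Integrating over $y$ and summing over $i$ gives $(1+o(1))Q_k/L$. So for $k\le K-m$,

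$$\Pr(r=k+m)\le(1+o(1))\frac{k/3+w}{L}\Pr(r\ge k)+\epsilon_k,\tag{S5}$$

where $\epsilon_k\ge0$ and $\sum_k\epsilon_k=o(1)$.

**Step 6: lower bound on the stopping probability.** Condition on a good stage $k$ at which $x_k$ is not a contact, and let $U=\bigcup_{i\le k}B(x_i)$. Put $g(y)=e^{-t(x_i,y)}$ if $y$ is adjacent to exactly one recalled item $x_i$, the index $i$ contributes to $Q_k$, and $t(x_i,y)>t_i$. Put $g(y)=0$ otherwise. Then $g\le\mathbf 1_U$, $g$ vanishes on $E$, and

$$\int g\,d\nu\ge Q_k-k\eta-ke^{-m}\ge k/3-2w.$$

Run the Markov chain $Y_0=x_k,Y_1,\dots,Y_{3m}$. Call its path *clean* if:

- $Y_1$ is adjacent to no $x_i$ with $i<k$;
- $Y_j\notin U$ for $2\le j<3m$;
- $Y_a$ and $Y_j$ are not adjacent for $1\le a\le j-2$.

We claim that $\Pr(Y_{3m}\in U,\text{ path not clean})\lesssim\eta K/L$. There are $O(m^2)$ possible violations, of four kinds.

- A violation at a time $j\le2m$ has probability $\lesssim\eta$, by regularity, (S2) and (S3). After it, (S1) supplies a factor $\lesssim K/L$.
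- A visit to $U$ at a time $j>2m$ contributes at most $(2/L)\langle\mathbf 1_U,P^{3m-j}\mathbf 1_U\rangle\lesssim\eta K/L$.
- An adjacency with $a<m$ and $j>2m$ has probability at most $2m/L$, by (S1).
- For an adjacency with $a\ge m$, replace the law of $Y_m$ by $\mu$, at the cost of a factor $2$. Running the stationary chain backwards from $Y_{3m}\in U$ and using (S2) gives $\lesssim L^{-\gamma}K/L$.

This proves the claim. With (S1), it gives $\mathbb E[g(Y_{3m});\text{clean}]\ge(1-o(1))(k/3-3w)/L$.

Now fix a clean path $y_0,\dots,y_{3m}$ with $g(y_{3m})>0$, and let $y_{3m+1}$ be the corresponding $x_i$. Recall follows this path if there are unrecalled items at $y_1,\dots,y_{3m}$ and all other unrecalled items avoid the sets $\{z:t(y_j,z)<t(y_j,y_{j+1})\}$. By Step 3, this event has density at least $(1-o(1))\exp(-\sum_{j=0}^{3m}t(y_j,y_{j+1}))$. Different paths give disjoint events, and each ends with a repetition of $x_i\to x_{i+1}$. Hence

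$$\Pr(r=k+3m\mid\text{stage }k)\ge(1-o(1))\frac{k/3-3w}{L}.\tag{S6}$$

**Step 7: conclusion.** Let $S_L(u)=\Pr(r\ge u\sqrt L)$. On $G$, at most $w=o(\sqrt L)$ of the stages up to $K$ are contacts. Summing (S5) and (S6) gives, for fixed $0\le a<b$,

$$(1-o(1))\frac{a(b-a)}3\big(S_L(b)-O(1/L)\big)\le S_L(a)-S_L(b)\le\frac{b(b-a)}3S_L(a)+o(1).$$

Every subsequential limit $S$ therefore satisfies $S(0)=1$ and $S'=-uS/3$. So $S_L(u)\to e^{-u^2/6}$.

The left inequality is also uniform over integers $a\ge1$ with $b=a+1\le\ln L$. It gives $S_L(a+1)\le S_L(a)/(1+a/4)+O(1/L)$, and so

$$S_L(j)\le\prod_{a=1}^{j-1}(1+a/4)^{-1}+O(1/L)\qquad(j\le\ln L).$$

At $j=\lfloor\ln L\rfloor$ the right side is $O(1/L)$. Since $r\le L$, these bounds justify passing to the limit in

$$\frac R{\sqrt L}=\int_0^{\sqrt L}S_L(u)\,du\ \longrightarrow\ \int_0^\infty e^{-u^2/6}\,du=\sqrt{3\pi/2}.\qquad∎$$

### Graded patterns

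**Proof of Theorem 3.** For $\alpha=\infty$, set $\rho=0$ and $\gamma=1$. The overlap density is proportional to $(1-u^2)^{(N-3)/2}$. This gives the standard cap estimate

$$\Pr(\xi_1\cdot\xi_2\ge u)\asymp\frac{(1-u^2)^{N/2}}{1+u\sqrt N},$$

uniformly for $u\ge0$ bounded away from $1$. Fix $u_0<1$ for which this probability is at most $L^{-3}$. Adjacency means overlap at least some $s\le u_0$, where $(1-s^2)^{N/2}=L^{-1+o(1)}$ and $s\to\rho$.

*Condition (A).* Let $\mathcal T_u$ average a function over the unit vectors at overlap $u$ with its argument. By the Funk–Hecke formula and Laplace's integral (Müller, 1966), its eigenvalue on harmonics of degree $j$ is $\mathbb E(u+i\sqrt{1-u^2}Z)^j$. Here $Z$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. So on mean-zero functions,

$$\|\mathcal T_u\|\le\sqrt{u^2+1/(N-1)}.\tag{S7}$$

The operator $P$ is a mixture of the $\mathcal T_u$, with weight $1-o(1)$ on $0\le u\le u_0$. This proves (A).

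*Condition (C).* Suppose $x\cdot y\le u_0$, and let $p=2/(1+u_0)>1$. Then $B(x)\cap B(y)$ lies in the cap of level $s\sqrt p$ about the direction of $x+y$. Since $1-ps^2\le(1-s^2)^p$, we get $W(x,y)\lesssim L^{1-p}$.

*Condition (B).* Put $\chi=1-s^2/(1+s)^2$, so that $\chi^{N/2}=L^{-\gamma+o(1)}$. We claim that the Gram determinant $\Delta$ of $\ell\in\{3,4\}$ cyclically adjacent vectors satisfies

$$\Delta\le(1-s^2)^{\ell-1}\chi.\tag{S8}$$

By concavity of $\ln\det$, we may average the Gram matrix over the symmetries of the cycle. For a triangle with overlaps $a\ge s$, the determinant is $(1-a)^2(1+2a)\le(1-s)^2(1+2s)$, which is (S8).

For a square with diagonal overlaps $b$, the determinant is at most $(1-b)^2((1+b)^2-4s^2)$. This is largest at the positive root of $b(1+b)=2s^2$, and that root satisfies $b\le s$. There the expression equals $(1-b)^3(1+b)$, and $1-s^2=(1-b)(2+b)/2$. Hence

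$$\frac{\Delta}{(1-s^2)^3}\le\frac{8(1+b)}{(2+b)^3}\le\frac{2+b}{2(1+b)}=1-\frac{s^2}{(1+b)^2}\le\chi.$$

For independent patterns, Gram–Schmidt shows that $\Delta$ is a product of independent $\mathrm{Beta}((N-j)/2,\,j/2)$ variables, $1\le j<\ell$. For fixed $\theta\in(0,1)$, their moments of order $-\theta N/2$ tend to $(1-\theta)^{-j/2}$. Thus $\Pr(\Delta\le z)=O_\theta(z^{\theta N/2})$. Inserting (S8) and letting $\theta\uparrow1$ proves (B).

*Upper bound for finite $\alpha$.* Now let $s$ and $s'$ be the levels of caps of measure $\epsilon=1/(24L)$ and $\epsilon/2$. Both tend to $\rho$. With probability $\epsilon^2/4$, the overlaps $a,a'$ of $\xi_2,\xi_3$ with $\xi_1$ lie in $[s,s']$. Conditionally,

$$\xi_2\cdot\xi_3=aa'+\sqrt{(1-a^2)(1-a'^2)}\,Z.$$

This is at least $s$ whenever $Z\ge(s-s^2)/(1-s'^2)$, a level that tends to $\rho/(1+\rho)$. So three patterns are pairwise close with probability at least $L^{-2-\gamma-o(1)}$. Condition three independent patterns on this event. By symmetry their marginals are still $\mu$, and the Lemma gives $R\lesssim L^\gamma$.

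Finally, for $\rho>0$ the sign of $\gamma-1/2$ is the sign of

$$(1+\rho)^4(1-\rho^2)-(1+2\rho)^2=\rho^2(1-5\rho^2-4\rho^3-\rho^4).$$

This is positive exactly when $\alpha>\alpha_*$ and negative exactly when $\alpha<\alpha_*$. The Proposition completes the proof. ∎

### Sparse ensembles

We use the method of types (Cover and Thomas, 2006, Chapter 11). By counting multinomial coefficients, $\ell$ independent ensembles have a given feasible joint empirical law $\pi$ with probability $\exp(-ND(\pi\|\mathrm{Bernoulli}(f)^{\otimes\ell})+o(N))$. There are polynomially many such laws. Rounding $fN$ affects only the $o(N)$ terms. Consequently, if $s/(fN)\to q\in(f,1)$,

$$\begin{aligned}\Pr(\xi_1\cdot\xi_2\ge s)&=e^{-NJ(q)+o(N)},\\ \Pr(\xi_i\cdot\xi_{i+1}\ge s\text{ for all }i\bmod\ell)&=e^{-NJ_\ell(q)+o(N)}.\end{aligned}\tag{S9}$$

For the lower bounds, perturb a minimizer so that it has full support and satisfies the overlap constraints strictly. Then round it to an empirical law, correcting the marginals on the words with at most one $1$.

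**Proof of Theorem 1(a).** Let $s$ be the least integer with $\Pr(\xi_1\cdot\xi_2\ge s)\le1/(24L)$. Then $s/(fN)\to q$. Condition $\ell$ independent ensembles on being cyclically close. Their marginals are $\mu$ by symmetry, and (S9) gives $\Lambda=L^{\alpha J_\ell(q)+o(1)}$. Apply the Lemma with $\ell=3$ and with $\ell=4$. ∎

For the remaining parts, write $\gamma=\min(\Gamma_3,\Gamma_4)/J$, where $\Gamma_\ell=J_\ell-(\ell-1)J$. By convexity, the minimizer $\pi$ in $J_\ell$ is rotation invariant. Its overlap constraints are equalities, since otherwise mixing it with the product law would lower $D$.

Let $\pi^*$ be the law of $\ell$ successive bits of the stationary Markov chain with the same law for consecutive pairs. Then $\Gamma_\ell=D(\pi\|\pi^*)$. Under $\pi^*$, the first and last bits are both $1$ with probability $fq_\ell$, where

$$q_\ell=f+\frac{(q-f)^{\ell-1}}{(1-f)^{\ell-2}}<q.$$

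Under $\pi$ this probability is $fq$. Relative entropy is a sum of the nonnegative terms $\phi(a,b)=a\ln(a/b)-a+b$, and merging outcomes cannot increase it. Therefore

$$\Gamma_\ell\ge f\phi(q,q_\ell)>0.\tag{S10}$$

In particular, $\gamma>0$.

**Proof of Theorem 1(b).** To represent the tie-breaking, append to each pattern the vector $\zeta/2$, where $\zeta$ is an independent uniform unit vector in $\mathbb R^{N'}$. This preserves the order of unequal integer overlaps. For fixed $L$ and $N'\to\infty$, the numbers $\sqrt{N'}\,\zeta_i\cdot\zeta_j$, $i<j$, converge to independent Gaussians. We may therefore choose $N'\ge L$ so large that the mean recall differs from $R$ by at most $1$.

The new code is homogeneous and has continuous overlaps. Adjacent patterns have binary overlap at least $(q-o(1))fN$, so (S9) gives (B).

For (A), note that $P$ is a mixture of operators $\mathcal A_h\otimes\mathcal T_u$, where $\mathcal A_h$ averages over the ensembles at overlap $h$. Since $P\le2$, weight $1-o(1)$ lies on $h=(q+o(1))fN$ and $|u|\le1/2$. The second factor is controlled by (S7).

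For the first factor we use a standard coupling argument (Levin and Peres, 2017, Section 13.1). If $x,x'$ differ by exchanging two neurons, couple their successors by the same exchange. The successors coincide when both neurons are silent, which has probability at least $(1-q)(1-f)-o(1)$. In all cases they differ by at most one exchange. So $\mathcal A_h$ contracts Lipschitz constants by a fixed factor below $1$, and this bounds its eigenvalues on mean-zero functions. Both factors are self-adjoint, and (A) follows.

For (C), use $\alpha H(f)>3$ to choose $u_0\in(f,1)$ with $\alpha J(u_0)>3$. Binary overlap above $u_0fN$ then has probability at most $L^{-3}$. For any other pair, counting types gives $\mu(B(x)\cap B(y))\le e^{-NI_*+o(N)}$. Here $I_*$ is the minimum of the mutual information $I(Z;X,Y)$ over Bernoulli($f$) bits with

$$\Pr(X=1\mid Y=1)\le u_0,\qquad\Pr(Z=1\mid X=1)\ge q,\qquad\Pr(Z=1\mid Y=1)\ge q.$$

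We have $I(Z;X,Y)\ge I(Z;X)\ge J(q)$. Equality would require $\Pr(Z=1\mid X=1)=q$, and $Z$ independent of $Y$ given $X$. It would follow that $\Pr(Z=1\mid Y=1)\le u_0q+(1-u_0)f<q$, which is excluded. By compactness, $I_*>J(q)=1/\alpha$, and (C) holds. The Proposition and part (a) finish the proof. ∎

**Proof of Theorem 1(c).** We use the inequalities

$$\frac{(a-b)^2}{2\max(a,b)}\le\phi(a,b)\le\frac{(a-b)^2}{b}.$$

The word $11$ contributes $f\phi(q,f)$ to $J$, and the other three words contribute $O(f(q-f)^2)$. Hence

$$f\phi(q,f)\le J(q)\le(1+O(q))f\phi(q,f).\tag{S11}$$

Put $q_0=ef^{1/3}$. As $f\to0$, (S11) gives $J(bq_0)\sim b/\alpha_0$ for each fixed $b>0$, and also $\alpha_0H(f)\to\infty$. By part (b), it suffices to prove two statements for small $f$: that $\gamma<1/2$ when $q>q_0$, and that $\gamma>1/2$ when $f<q\le(1-\varepsilon')q_0$, for any fixed $\varepsilon'\in(0,1)$.

*The case $q>q_0$.* Given that $\xi_2$ and $\xi_3$ each overlap $\xi_1$ in at least $s$ neurons, pick a uniform $s$-subset of each intersection. These are independent uniform $s$-subsets of $\xi_1$. They coincide with probability $1/\binom{\lfloor fN\rfloor}{s}$, and then $\xi_2\cdot\xi_3\ge s$. By (S9), $\Gamma_3\le fH(q)\le fq\ln(e/q)$. With (S11),

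$$\gamma\le\frac{\ln(e/q)}{\ln(q/(ef))}<\frac12.$$

*The case $q\le(1-\varepsilon')q_0$.* It is enough to argue along an arbitrary sequence $f\to0$, passing to subsequences as needed.

If $q\le f^{2/3}$, then

$$\phi(q,f)-\phi(q,q_\ell)\le\frac{(q_\ell-f)(q-f)}f\le\frac{2(q-f)^3}f\le\frac{4q^2}f\,\phi(q,f).$$

So (S10) and (S11) give $\gamma\ge1-o(1)$.

Otherwise we may assume $q=f^{a+o(1)}$ with $1/3\le a\le2/3$. The same two estimates give

$$\Gamma_\ell/J\ge\min\{1,(\ell-2)a/(1-a)\}-o(1).$$

This exceeds $1/2$ unless $\ell=3$ and $a=1/3$.

In that remaining case, let $\pi$ give probability $fqz$ to each of the words $110$, $011$ and $101$, so that $111$ has probability $fq(1-z)$, with $0\le z\le1$. Under $\pi^*$ these four words have probabilities $fq(1-q)$, $fq(1-q)$, $(1+o(1))f^2$ and $fq^2$. Keeping only their terms in $D(\pi\|\pi^*)$ gives

$$\frac{\Gamma_3}{fq}\ge\ln\frac eq+z\ln\frac{q^2}f+\big[(1-z)\ln(1-z)+3z\ln z-2z\big]-o(1).$$

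The bracket is continuous on $[0,1]$ and vanishes at $z=0$, while $q^2/f\to\infty$. So the right side is at least $\ln(e/q)-o(1)$. By (S11), $J/(fq)=\ln(q/(ef))+o(1)$. Therefore

$$\frac{2\Gamma_3-J}{fq}\ge\ln\frac{e^3f}{q^3}-o(1)\ge-3\ln(1-\varepsilon')-o(1)>0,$$

and $\gamma>1/2$ for all sufficiently small $f$. ∎
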